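\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\rel}{\trianglelefteq}
\newcommand{\Pp}{(\mathrm{P}_p)}

\title{A Short Proof of Local-to-Global Exactness\\ for Sparse QCQPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kojima, Kim and Arima proved that the semidefinite programming (SDP)
relaxation of a sparse quadratically constrained quadratic program (QCQP)
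inherits exactness from the local sub-SDPs induced by an optimal solution of
its clique-wise formulation. We give a short, self-contained proof for
arbitrary chordal extensions and arbitrary equality and inequality
constraints. The three assertions of their main theorem are read off from one
identity on the product of the local feasible regions. Exactness of the
original relaxation then follows by choosing the signs of a single vector. The
proof uses neither the positive semidefinite completion theorem nor its
minimum-rank refinement, and it needs nothing about chordal graphs beyond their
definition. It also bounds the global relaxation gap by the sum of the local
gaps.
\end{abstract}

\noindent
{\bf Key words.} Quadratically constrained quadratic program, exact SDP
relaxation, chordal graph, primal decomposition, signed graph.

\medskip
\noindent
{\bf AMS Classification.} 90C20, 90C22, 90C26, 05C22.

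\section{Introduction}

A quadratically constrained quadratic program (QCQP) in a vector $x$ is linear
in the matrix $xx^T$. Replacing $xx^T$ by an arbitrary positive semidefinite
matrix gives its semidefinite programming (SDP) relaxation, and an optimal
matrix of rank at most one solves the QCQP. Known sufficient conditions for
such a matrix to exist involve convexity, the signs of the coefficients
\cite{KK,SL}, or the number of constraints \cite{Pataki}.

Kojima, Kim and Arima \cite{KKA} showed how to apply different conditions to
different parts of a sparse problem. They use the clique-wise SDP of
\cite{FKMN,NFFKM}, which has one matrix variable for each maximal clique of a
chordal graph containing the sparsity pattern. An optimal solution of this SDP
induces a sub-SDP on each clique. Their main result \cite[Theorem~3.2]{KKA} says
that exactness of these sub-SDPs passes to the clique-wise SDP and hence, by
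\cite[Section~2.3]{KKA}, to the original relaxation.

Their argument, the only one we know for this result, has two parts. One is
elementary. It shows by contradiction that the blocks of a global optimal
solution are locally optimal, and then checks separately that local optimal
solutions combine into a global one. The other part proves that the original and
clique-wise problems are equivalent, both with and without the rank constraint.
It passes through two intermediate problems in partial matrices. It rests on the
positive semidefinite completion theorem of Grone, Johnson, S\'a and Wolkowicz
\cite{GJSW} and on the minimum-rank completion theorem \cite{Dancis,JSAV}.

The contribution of this note is a proof that needs neither theorem. The main
saving is that the two relaxations need not be shown equivalent. The optimal
values of the clique-wise SDP, the original SDP and the QCQP satisfy
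\[
\eta_c\le\eta\le\zeta
\]
for trivial reasons, so one feasible vector of objective value $\eta_c$ closes
both gaps. The local solutions prescribe the absolute values of its
coordinates, and we find the signs by maximizing a quadratic form over a finite
set. There is a smaller saving in the elementary part, where a single
minimization over a product set replaces the two separate arguments.

The tools are classical, and we mention two lines of work from which they come.
First, fixing each subsystem's share of the coupling constraints is
resource-directive decomposition \cite{Geoffrion}. It was applied to the
exactness of separable QCQPs in \cite{KKAsep}.

Second, the statement of Lemma~\ref{lem:sign} is the known rank-one case of
\cite{Dancis}. The closest proof is that of Bose, Low, Teeraratkul and Hassibi
\cite[Lemma~3]{BLTH}, for optimal power flow. They split cycles along chords to
obtain a condition on the arguments of complex entries, and then define phases
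by summing along paths. Their comparison of the relaxations still invokes
\cite{GJSW}. We borrow the splitting of cycles. In place of the sums along paths
we use the switching argument familiar from Harary's theory of balanced signed
graphs \cite{Harary,Zaslavsky}, so that zero entries and disconnected graphs
require no separate treatment. Sign patterns of locally rank-one matrices on
general graphs are studied by Shu \cite{Shu}.

Section~\ref{sec:prelim} defines the problems and proves the lemma on signs.
Section~\ref{sec:main} proves the theorem and adds two complements, which its
proof does not use. Section~\ref{sec:examples} illustrates the roles of
chordality and of matrix completion, and Section~\ref{sec:conclusion} contains
closing comments.

\section{QCQP, SDP relaxation, and rank-at-most-one blocks}
\label{sec:prelim}

Put $N=\{1,\ldots,n\}$. For $C\subseteq N$, we write $\Sym^C$ for the real
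symmetric matrices indexed by $C$, and $\Sym^C_+$ for the positive semidefinite
ones. The inner product is $\ip{A}{B}=\sum_{i,j}A_{ij}B_{ij}$, and $X^C$ is the
principal submatrix of $X$ on $C$. The members of $\Sym^C_+$ of rank at most one
are the matrices $yy^T$ with $y\in\R^C$.

\subsection{The QCQP and its relaxation}

Fix $A_0,\ldots,A_m\in\Sym^N$, $b\in\R^m$, and relations
${\rel_k}\in\{\le,=,\ge\}$. The QCQP and its SDP relaxation are
\begin{align}
\zeta&=\inf\{\ip{A_0}{xx^T}: x\in\R^n,\
 \ip{A_k}{xx^T}\rel_k b_k\ (k=1,\ldots,m)\},\label{eq:qcqp}\\
\eta&=\inf\{\ip{A_0}{X}: X\in\Sym^N_+,\
 \ip{A_k}{X}\rel_k b_k\ (k=1,\ldots,m)\},\label{eq:sdp}
\end{align}
where $\inf\emptyset=+\infty$. As in \cite{KKA}, an SDP is called \emph{exact}
if it has either no optimal solution or an optimal solution of rank at most one.

\subsection{The clique-wise SDP}

Let $G$ be a graph on $N$ in which distinct nodes $i,j$ are adjacent whenever
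$[A_k]_{ij}\ne0$ for some $k\in\{0,\ldots,m\}$. Assume that $G$ is
\emph{chordal}, that is, its only chordless cycles are triangles. Let
$C_1,\ldots,C_{\hat p}$ be its maximal cliques. The indices $p$ and $q$ always
range over $1,\ldots,\hat p$. Distribute each entry of $A_k$ in any way among
the cliques containing it, to obtain $A_k^p\in\Sym^{C_p}$ with
\begin{equation}\label{eq:split}
\ip{A_k}{X}=\sum_p\ip{A_k^p}{X^{C_p}}\qquad(X\in\Sym^N,\ k=0,\ldots,m).
\end{equation}
Let $\DC_p$ consist of the pairs $(i,j)$ with $i,j\in C_p\cap C_q$ for some
$q\ne p$. The clique-wise SDP is
\begin{equation}\label{eq:clique}
\eta_c=\inf\left\{\sum_p\ip{A_0^p}{Y^p}:
\begin{array}{l}
Y^p\in\Sym^{C_p}_+,\ Y^p_{ij}=U_{ij}\ ((i,j)\in\DC_p)\ \text{for all }p,\\[3pt]
\sum_p\ip{A_k^p}{Y^p}\rel_k b_k\ (k=1,\ldots,m)
\end{array}\right\}.
\end{equation}
Its variables are the blocks $Y^p$ and a symmetric array $U$ indexed by
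$\bigcup_p\DC_p$. A solution has \emph{rank at most one} if all its blocks do.

Any $X\in\Sym^N_+$ gives a point with $Y^p=X^{C_p}$ and $U_{ij}=X_{ij}$. By
\eqref{eq:split}, this point has the same objective value as $X$, and it is
feasible for \eqref{eq:clique} if and only if $X$ is feasible for
\eqref{eq:sdp}. In particular,
\begin{equation}\label{eq:chain}
\eta_c\le\eta\le\zeta.
\end{equation}

\subsection{Recovering a vector from rank-at-most-one blocks}

\begin{lemma}\label{lem:sign}
Let $Y^p=y^p(y^p)^T$ with $y^p\in\R^{C_p}$, and suppose that any two of these
matrices agree on their common entries. Then some $x\in\R^n$ satisfies
$(xx^T)^{C_p}=Y^p$ for all $p$.
\end{lemma}

\begin{proof}
Write $z_{ij}=y^p_iy^p_j$ for $i,j\in C_p$; this does not depend on $p$. Among
the finitely many $x$ with $x_i^2=z_{ii}$ $(i\in N)$, choose one that maximizes
the sum of the weights $w_{ij}=z_{ij}x_ix_j$ over the edges of $G$. Since
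$|z_{ij}|=|x_ix_j|$ on every edge, it suffices to show that no weight is
negative.

Suppose that $w_{st}<0$. Let $S$ consist of $s$ and the nodes reachable from $s$
along positive edges. Changing the sign of $x$ on $S$ negates precisely the
weights of the edges leaving $S$. None of these weights is positive, so by
maximality all are zero. Hence $t\in S$, and there is a cycle with one negative
edge and all other edges positive.

Take a shortest cycle of this kind. As $x$ is nonzero at all its nodes, a chord
would have nonzero weight. Whichever its sign, one of the two shorter cycles
formed by the chord would be of the same kind. So the cycle is chordless, and is
therefore a triangle $\{h,i,j\}$. This triangle lies in some $C_p$, which gives
the contradiction
\[
0>w_{hi}w_{ij}w_{jh}=(y^p_hy^p_iy^p_j\,x_hx_ix_j)^2.\qedhere
\]
\end{proof}

\section{Local-to-global exactness via a product of feasible regions}
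\label{sec:main}

\subsection{Induced sub-SDPs}

A feasible solution $(\widetilde Y^1,\ldots,\widetilde Y^{\hat p},\widetilde U)$
of \eqref{eq:clique} determines the numbers
$\tilde\delta^p_k=\ip{A^p_k}{\widetilde Y^p}$. The sub-SDP that it
\emph{induces} on $C_p$ is
\begin{equation}\tag{$\mathrm{P}_p$}
\eta^p=\inf\left\{\ip{A_0^p}{Y}:
\begin{array}{l}
Y\in\Sym^{C_p}_+,\ Y_{ij}=\widetilde U_{ij}\ ((i,j)\in\DC_p),\\[3pt]
\ip{A_k^p}{Y}\rel_k\tilde\delta^p_k\ (k=1,\ldots,m)
\end{array}\right\}.
\end{equation}
Thus $\eta^p$ is the value denoted by $\eta^p_c(\tilde\delta^p,\widetilde U)$ in
\cite{KKA}. Let $\FC_p$ be the feasible region of $\Pp$, and put
\[
\FC=\FC_1\times\cdots\times\FC_{\hat p}\times\{\widetilde U\}.
\]

\subsection{The main theorem}

Assertions (i)--(iii) below are \cite[Theorem~3.2]{KKA}. Assertion (iv) is the
conclusion for the original relaxation, which is obtained there with the help of
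\cite[Lemmas~2.1--2.3]{KKA}.

\begin{theorem}[Kojima, Kim and Arima]\label{thm:main}
Let the sub-SDPs $\Pp$ be induced by an optimal solution
$(\widetilde Y^1,\ldots,\widetilde Y^{\hat p},\widetilde U)$ of
SDP~\eqref{eq:clique}.
\begin{description}
\item[\rm(i)] For every $p$, the block $\widetilde Y^p$ is optimal for $\Pp$,
and $\sum_p\eta^p=\sum_p\ip{A_0^p}{\widetilde Y^p}=\eta_c$.
\item[\rm(ii)] If $\widehat Y^p$ is optimal for $\Pp$ for every $p$, then
$(\widehat Y^1,\ldots,\widehat Y^{\hat p},\widetilde U)$ is optimal for
SDP~\eqref{eq:clique}, so that $\sum_p\ip{A_0^p}{\widehat Y^p}=\eta_c$.
\item[\rm(iii)] If every $\Pp$ is exact, then SDP~\eqref{eq:clique} is exact.
\item[\rm(iv)] If every $\Pp$ is exact, then SDP~\eqref{eq:sdp} has an optimal
solution $xx^T$, the vector $x$ is optimal for QCQP~\eqref{eq:qcqp}, and
$\eta_c=\eta=\zeta$.
\end{description}
\end{theorem}

\begin{proof}
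The set $\FC$ contains the given optimal solution. All its points are feasible
for \eqref{eq:clique}, since adding the local constraints gives
\begin{equation}\label{eq:add}
\sum_p\ip{A_k^p}{Y^p}\ \rel_k\ \sum_p\tilde\delta_k^p\ \rel_k\ b_k
\qquad(k=1,\ldots,m).
\end{equation}
The blocks vary independently on $\FC$, and therefore
\begin{equation}\label{eq:key}
\eta_c=\inf_{\FC}\,\sum_p\ip{A_0^p}{Y^p}
=\sum_p\,\inf_{\FC_p}\,\ip{A_0^p}{Y^p}=\sum_p\eta^p .
\end{equation}
As the $\FC_p$ are nonempty and $\eta_c$ is finite, each $\eta^p$ is finite.
Since $\ip{A_0^p}{Y^p}\ge\eta^p$ on $\FC_p$, identity \eqref{eq:key} says that
\emph{a point of $\FC$ is optimal for \eqref{eq:clique} if and only if each
block $Y^p$ is optimal for $\Pp$}. The two directions give (i) and (ii).

Now let every $\Pp$ be exact. By (i) it has an optimal solution, and hence one
of rank at most one, say $\widehat Y^p$. Then (ii) gives (iii).
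Lemma~\ref{lem:sign} provides $x$ with $(xx^T)^{C_p}=\widehat Y^p$ for all $p$.
By \eqref{eq:split}, this $x$ is feasible for \eqref{eq:qcqp} with objective
value $\eta_c$, and \eqref{eq:chain} gives (iv).
\end{proof}

\begin{remark}\label{rem:necessary}
Every proof of (iv) also proves Lemma~\ref{lem:sign}. Indeed, given blocks as in
the lemma, take $A_0=0$ and prescribe all their entries by equality constraints.
These blocks are optimal for \eqref{eq:clique} and for the induced sub-SDPs,
which are therefore exact. The vector supplied by (iv) is the one required.
\end{remark}

The same identity gives information when the sub-SDPs are not exact. Let
$\zeta^p$ be the optimal value of $\Pp$ under the added constraint
$\operatorname{rank}Y\le1$. For disjoint blocks and zero local gaps, the
following argument appears in \cite[Section~3]{KKAsep}.

\begin{corollary}
In the setting of Theorem~\ref{thm:main},
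$\ \eta\le\zeta\le\eta+\sum_p(\zeta^p-\eta^p)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:sign} and \eqref{eq:split}, each point of $\FC$ of rank at
most one yields a feasible vector of \eqref{eq:qcqp} with the same objective
value. Thus $\zeta\le\sum_p\zeta^p$. Also $\sum_p\eta^p\le\eta$, by
\eqref{eq:key} and \eqref{eq:chain}.
\end{proof}

\subsection{Sub-SDPs induced by the original relaxation}

Theorem~\ref{thm:main} starts from an optimal solution of \eqref{eq:clique}. In
applications such as those of \cite[Section~5]{KKA}, one may know only that
\eqref{eq:sdp} has an optimal solution. The completion theorem can be avoided
here too. We use the standard device of rotating Gram vectors so that they agree
on a clique; see, for instance, \cite{JSAV}.

\begin{proposition}
Let $\widetilde X$ be optimal for SDP~\eqref{eq:sdp}. If the sub-SDPs induced by
its blocks $\widetilde X^{C_p}$ are exact, then SDP~\eqref{eq:sdp} is exact.
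\end{proposition}

\begin{proof}
By \eqref{eq:add}, the points of $\FC$ are again feasible for
\eqref{eq:clique}. It suffices to show that each $\widetilde X^{C_p}$ is optimal
for $\Pp$, because local exactness and Lemma~\ref{lem:sign} then give a feasible
vector of objective value $\eta$.

Fix $p$ and $Y\in\FC_p$. Write $\widetilde X_{ij}=v_i^Tv_j$ $(i,j\in N)$ and
$Y_{ij}=u_i^Tu_j$ $(i,j\in C_p)$ with vectors in $\R^n$. Let $K$ be a connected
component of $G-C_p$, and let $S_K$ be the set of nodes of $C_p$ with a neighbor
in $K$. Any $i,j\in S_K$ have a common neighbor in $K$: for $i\ne j$, a shortest
path from $i$ to $j$ with nonempty interior contained in $K$ forms a chordless
cycle, hence a triangle, with the edge $ij$. So $(i,j)\in\DC_p$ and
$u_i^Tu_j=v_i^Tv_j$. Consequently, some orthogonal matrix $Q_K$ satisfies
$Q_Kv_i=u_i$ for all $i\in S_K$. Put $u_h=Q_Kv_h$ for $h\in K$.

Do this for every $K$, and let $X$ be the Gram matrix of $u_1,\ldots,u_n$. Then
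$X^{C_p}=Y$. Every other maximal clique $C_q$ lies in some $K\cup S_K$, so
$X^{C_q}=\widetilde X^{C_q}$. The blocks of $X$ thus form a point of $\FC$, and
$X$ is feasible for \eqref{eq:sdp}. Optimality of $\widetilde X$ and
\eqref{eq:split} give $\ip{A_0^p}{Y}\ge\ip{A_0^p}{\widetilde X^{C_p}}$.
\end{proof}

\section{Examples}
\label{sec:examples}

Problem \eqref{eq:clique} makes sense for a nonchordal graph $G$, and the proof
of (i)--(iii) applies to it unchanged. Both examples concern assertion (iv).

\begin{example}\label{ex:cycle}
This example shows that (iv) can fail without chordality. Let $G$ be the cycle
on the nodes $1,2,3,4$, and minimize
\[
f(x)=-x_1x_2-x_2x_3-x_3x_4+x_4x_1=-x_2(x_1+x_3)-x_4(x_3-x_1)
\]
subject to $x_i^2=1$ for all $i$. This is the well-known instance behind
Tsirelson's bound \cite{Tsirelson}. The second expression shows that $\zeta=-2$.
Unit vectors satisfy $\|v_1+v_3\|+\|v_3-v_1\|\le2\sqrt2$, with equality when
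they are orthogonal. Hence $\eta=-2\sqrt2$, this value is attained, and
\eqref{eq:sdp} is not exact.

The maximal cliques are the four edges. The blocks with unit diagonal and
off-diagonal entries $1,1,1,-1$ are optimal for \eqref{eq:clique}, with
$\eta_c=-4$. They have rank one, so by (i) all the sub-SDPs that they induce are
exact.
\end{example}

\begin{example}\label{ex:wheel}
This example shows that our argument can succeed where the two relaxations are
not equivalent. Join a fifth node to all four nodes of the cycle, and consider
the QCQPs on the resulting wheel whose constraints include $x_i^2=1$ for all $i$.

No weight in the proof of Lemma~\ref{lem:sign} is then zero, so the product of
the weights on each triangle is positive. Every cycle of the wheel is a
symmetric difference of triangles, so no cycle has exactly one negative edge.
Excluding such a cycle was the only use of chordality. Thus all of
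Theorem~\ref{thm:main} holds for this class of problems.

The equality $\eta_c=\eta$ does not hold throughout the class. Take the
objective $f$ and no further constraints. Extending the blocks of
Example~\ref{ex:cycle} by $Y^p_{55}=1$ and $Y^p_{i5}=0$ $(i\ne5)$ gives
$\eta_c=-4$, whereas $\eta=-2\sqrt2$.
\end{example}

\section{Concluding remarks}
\label{sec:conclusion}

The local-to-global theorem follows from identity \eqref{eq:key}, which uses no
property of the graph, and Lemma~\ref{lem:sign}, which concerns only signs. By
Remark~\ref{rem:necessary}, the lemma is a special case of the theorem and so
cannot be avoided. Completion of blocks of higher rank is still needed to show
that $\eta_c=\eta$ for all problems on a chordal graph, which matters when
\eqref{eq:clique} is used for computation. It is not needed to deduce global
exactness from local exactness.

\end{document}
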